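# Integration over Convex Level Sets in Hilbert Space from Function Values: Gaussian Measures Are Exponentially Harder than Student Measures

Claude

*Autonomous unpublished manuscript*

**Abstract—**Each step of the integral method of global minimization integrates over a level set. If this set has measure $p$, acceptance-rejection spends about $1/p$ function evaluations per sample point. We prove that, for a nondegenerate Gaussian measure on an infinite-dimensional Hilbert space, no randomized method using only function values does better in the worst case. Even with a linear objective and one convex constraint, sampling and estimating the mean value take order $1/p$ evaluations, and estimating the measure to relative error $\varepsilon$ takes order $1/(p\varepsilon^2)$. The lower bounds also hold for every isotropic log-concave measure of sufficiently high dimension. In contrast, for Student measures and certain other scale mixtures of Gaussians, sampling and measure estimation for convex problems take a number of evaluations polynomial in $\log(1/p)$ and $1/\varepsilon$, independently of the dimension. For these measures, $k$ Monte Carlo steps of the integral method can be simulated at a cost polynomial in $k$.

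**Keywords—**Integral global minimization, Gaussian $Q$-measures, Acceptance-rejection, Oracle complexity, Rare events.

## 1. INTRODUCTION

Let $X$ be a separable Hilbert space, let $f$ and $g$ be real Borel functions on $X$, and put $S=\{x:g(x)\le 0\}$. The integral method treats the problem

$$c^*=\inf_{x\in S}f(x) \tag{1}$$

by fixing a probability measure $\mu$ and repeatedly replacing a level $c$ by the average of $f$ over $\{x\in S:f(x)\le c\}$ [1,2]. It uses no derivatives, and its convergence theory makes no reference to the dimension. Zheng and Zhang [1] expressly admit Gaussian measures on Hilbert spaces.

The difficulty is to compute the average. On a level set of measure $p$, acceptance-rejection needs about $1/p$ evaluations per point, and $p$ typically falls geometrically during the iteration. A low acceptance rate already rules out this technique in one of the tests of [1]. The same task arises in pure adaptive search [3], subset simulation [4], and nested sampling [5], all of which aim at a cost polynomial in $\log(1/p)$.

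For convex sets in $\mathbb R^n$, random walks avoid the factor $1/p$ at the price of a power of $n$ [6–8]. Dimension-free guarantees have been obtained for Gaussian measures reweighted by regular densities, for example densities with Lipschitz logarithm [9–11]. These guarantees do not cover the indicator of an arbitrary convex set. The known lower bounds for randomized volume computation [12] and for convex minimization from exact values [13,14] are nearly quadratic in $n$. They leave open the following question: for convex problems, can an integral step be both independent of the dimension and cheaper than $1/p$?

We show that the answer depends on the measure. For a Gaussian measure in infinite dimensions, acceptance-rejection is optimal up to an absolute constant among all methods that use exact function values. If the Gaussian vector is multiplied by a suitable independent scalar, such as a uniform number in $(0,1)$, the cost becomes polynomial in $\log(1/p)$. To our knowledge, neither statement was known.

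The lower bound uses random convex sets of the type introduced by Nazarov [15] and applied to convexity testing in [16]. We describe them by max-stable fields [17]. Hiding some terms of a maximum behind others is a classical device [18]. The new ingredient is a nesting of scales under which repairing one violated constraint destroys the work done on the preceding ones. The upper bound combines sampling by random subspaces, as analyzed by Raz and by Klartag and Regev [19,20], with finite-dimensional convex algorithms [6,7,21,22]. Random subspaces are used for minimization in [23].

Section 2 fixes the notation and the model of computation. The hard problems are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 studies random sections, which lead to the algorithm of Section 6. Examples are collected in Section 7.

## 2. $Q$-MEASURES. THE COST OF AN INTEGRAL STEP

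### 2.1. Level Sets and Mean Values

A Borel probability measure $\mu$ is a $Q$-measure if every nonempty open set has positive measure. Write $H_c=\{x:f(x)\le c\}$. Let $\mu_c$ be $\mu$ conditioned on $H_c\cap S$, and let $M(f,c;S)=\int f\,d\mu_c$ be the mean value.

The Monte Carlo form of the integral method draws independent points $x_1,\dots,x_K$ from $\mu_{c_j}$ and sets

$$c_{j+1}=\frac1K\sum_{i=1}^K f(x_i),\qquad v_{j+1}=\frac1K\sum_{i=1}^K\big(f(x_i)-c_j\big)^2. \tag{2}$$

The second number estimates the modified variance, which is the stopping criterion in [1].

**Definition 2.1.** A function $\varphi$ is *explicitly quasiconvex* if $\varphi(z)\le\max\{\varphi(x),\varphi(y)\}$ for every $z$ in the open segment from $x$ to $y$, with strict inequality when $\varphi(x)\ne\varphi(y)$.

**Remark 2.1.** This class contains the convex functions. It is closed under finite maxima, affine substitutions, and strictly increasing transformations. If $g$ belongs to it, so does the discontinuous penalty of [1] that equals $0$ on $S$ and $g$ plus a positive constant elsewhere. Thus our upper bounds apply when only this penalty is available. Our lower bounds apply to every penalty computed from the value of $g$.

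### 2.2. Evaluations

An *evaluation* at $x$ returns the exact numbers $f(x)$ and $g(x)$. Algorithms are Borel measurable and may be adaptive and randomized. Their cost is the maximum number of evaluations, and all other computation is free. They know $\mu$, $c$, and a number $p$ with $\mu(H_c\cap S)\ge p$. We consider three tasks.

- **(T1)** Estimate $\mu(H_c\cap S)$ to relative error $\varepsilon$, with probability at least $2/3$.
- **(T2)** Produce a point whose law is within total variation distance $1/3$ of $\mu_c$.
- **(T3)** For linear $f$ with $\int f^2d\mu\le4$, estimate $M(f,c;S)$ to within $1/500$, with probability at least $2/3$.

Acceptance-rejection solves (T1) with $O(1/(p\varepsilon^2))$ evaluations and (T2) with $O(1/p)$ evaluations. Implied constants are absolute unless stated otherwise.

### 2.3. Thin Measures and Random Scales

**Definition 2.2.** A probability measure $\mu$ on $\mathbb R^n$ is *$\kappa$-thin* if

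$$n\ge\frac1\kappa,\qquad \int xx^{\mathsf T}d\mu=I,\qquad \int\Big(\frac{|x|^2}{n}-1\Big)^2d\mu\le\kappa .$$

The standard Gaussian measure $\gamma_n$ and the uniform measure on $[-\sqrt3,\sqrt3]^n$ are $(2/n)$-thin. Every isotropic log-concave measure satisfies $\int(|x|^2-n)^2d\mu\le Cn$ with an absolute constant $C\ge 1$ [24], and so is $(C/n)$-thin.

**Definition 2.3.** A positive random variable $r$ is *regular with modulus* $\alpha(\cdot)\ge1$ if, for each $\delta\in(0,1/2)$ and $\alpha=\alpha(\delta)$, there are numbers $0<2r_-\le r_+\le e^{\alpha}r_-$ such that:

1. $\Pr(r\notin[2r_-,r_+])\le\delta$;
2. on $[r_-,r_+]$ the law of $r$ has a positive density $\rho$, and $t\mapsto\log\rho(e^t)$ is $\alpha$-Lipschitz on the corresponding interval.

## 3. RANDOM CONVEX CONSTRAINTS

Throughout Sections 3 and 4, $a_0>0$ is a sufficiently small absolute constant, $0<p,\varepsilon\le a_0$, and $L=\log(1/p)$. We fix an integer $k$ and a $\kappa$-thin measure $\mu$ on $\mathbb R^n$ with

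$$L\le k\le\lceil L^2\rceil,\qquad \kappa\le(p\varepsilon)^{300k}. \tag{3}$$

Put

$$N=\Big\lceil\frac1{p\varepsilon^2}\Big\rceil,\qquad \eta=N^{-5},\qquad R=N^9,\qquad \sigma_j=R^{k+2-j}\quad(1\le j\le k+1),$$

$$q=\frac{L-4}{k},\qquad \theta=\frac1{2\sigma_1^2},\qquad \tau=\frac{\eta\theta}{4R^{k+1}}.$$

Then $N$ is large, $L\le\log N$, and (3) gives $\kappa\le R^{-6k-9}$. In particular, $n\ge N$.

The problem depends on two parameters, $b\in\{-1,1\}$ and $\lambda\in[1,2]$. Set $q_j=q$ for $j\le k$ and $q_{k+1}=\lambda$. On $\mathbb R^n\times\mathbb R$, let

$$\Lambda(dw,ds)=\gamma_n(dw)\,e^{-s}ds,$$

and let $\Lambda_j$ be its restriction to $\{s\ge-\sigma_j^2\}$. For a unit vector $u$, define

$$z_j(u)=z_j(u;w,s)=\sigma_j\langle w,u\rangle-\tfrac12\sigma_j^2+s,\qquad D_j(u)=\{(w,s):z_j(u)>0\}.$$

In the variables $w$ and $z=z_j(u)$, the measure $\Lambda$ is the product of the normal law $\mathcal N(\sigma_ju,I)$ and $e^{-z}dz$. If $z>0$ and $s<-\sigma_j^2$, then $\langle w,u\rangle>3\sigma_j/2$. Hence

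$$\Lambda\{z_j(u)>t\}=e^{-t}\quad(t\in\mathbb R),\qquad \Lambda_j\{z_j(u)>t\}\ge e^{-t}-e^{-R^2/8}\quad(t\ge0). \tag{4}$$

Integrating first in $s$, we also obtain

$$\Lambda\big(D_j(u)\cap D_j(u')\big)\le\Lambda\{z_j(u)+z_j(u')>0\}=e^{-\sigma_j^2|u-u'|^2/8}. \tag{5}$$

Let $\Pi_1,\dots,\Pi_{k+1}$ be independent Poisson processes with the finite intensities $q_j\Lambda_j$. We call them *layers*. Let $v$ be an independent standard Gaussian vector. Put

$$Z_j(u)=\max\big(\{0\}\cup\{z_j(u;w,s):(w,s)\in\Pi_j\}\big),$$

$$Y(u)=\max\Big\{\max_{1\le j\le k+1}R^{-j}Z_j(u),\ R^{-k-1}b\langle v,u\rangle\Big\}.$$

With $u=x/|x|$, the objective and the constraint are

$$f(x)=\frac{\langle v,x\rangle}{\sqrt n},\qquad g(x)=|x|\big(1+\theta Y(u)\big)-(1+\tau)\sqrt n, \tag{6}$$

where $g(0)=-(1+\tau)\sqrt n$.

Apart from its constant term, $g$ is a finite maximum of functions $a|x|+\langle y,x\rangle$. Each has $a\ge1-\tfrac32\theta\sigma_1^2>0$. Thus $g$ is convex, and the origin is strictly feasible. We take $c=4\sqrt n$, so that $H_c\cap S=S$ whenever $|v|\le2\sqrt n$.

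**Proposition 3.1.** *Let $m_\lambda=\frac12e^{-kq-\lambda}$, so that $m_\lambda\ge3p$. With probability at least $0.95$, all of the following hold:*

1. $\int f^2d\mu\le4$;
2. $|\mu(S)-m_\lambda|\le\varepsilon m_\lambda/10$;
3. $\mu(S\cap\{bf<0\})\ge0.99\,\mu(S)$;
4. $b\,M(f,c;S)\le-1/400$.

**Proof.** Let $\Sigma=\{x:\big||x|/\sqrt n-1\big|\le\tau\}$. Then $\mu(\Sigma^c)\le\kappa/\tau^2\le\eta$. Define

$$A=\{x\in\Sigma: Z_1(u)=\dots=Z_{k+1}(u)=0,\ b\langle v,u\rangle<0\}.$$

Clearly $A\subset S$. If $x\in S\cap\Sigma$, then $\theta Y(u)\le4\tau$, so every $Z_j(u)$ and $b\langle v,u\rangle$ is at most $\eta$. If also $x\notin A$, then some $Z_j(u)$ lies in $(0,\eta]$, or $b\langle v,u\rangle\in[0,\eta]$. By (4),

$$\mathbb E\,\mu(S\setminus A)\le(kq+\lambda+2)\eta=O(N^{-4}). \tag{7}$$

For $x\in\Sigma$, (4) gives $\Pr(x\in A)=m_\lambda(1+O(\eta))$. For $x,x'\in\Sigma$ with $|\langle u,u'\rangle|\le\eta$, both sign conditions hold with probability $\frac14+O(\eta)$. Together with (4) and (5), this gives

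$$\Pr(x,x'\in A)=m_\lambda^2(1+O(\eta)).$$

Since $\iint\langle x,x'\rangle^2d\mu\,d\mu=n$, the remaining pairs in $\Sigma^2$ have product measure at most $4/(n\eta^2)\le\eta m_\lambda^2$. The first two moments of $\mu(A)$ therefore yield

$$\mathbb E\,|\mu(A)-m_\lambda|=O(\sqrt\eta\,m_\lambda). \tag{8}$$

We have $\int f^2d\mu=|v|^2/n$. By (7) and the Cauchy–Schwarz inequality, $\mathbb E\int_{S\setminus A}|f|\,d\mu=O(N^{-2})$. Recall that $m_\lambda\ge1/N$ and $\varepsilon\ge N^{-1/2}$. By the Markov and Chebyshev inequalities, with probability $1-O(1/N)$,

$$|v|^2\le4n,\qquad |\mu(A)-m_\lambda|+\mu(S\setminus A)\le\frac{\varepsilon m_\lambda}{10},\qquad \int_{S\setminus A}|f|\,d\mu\le\frac{m_\lambda}{10^4}.$$

These inequalities imply the first three assertions.

The set $A'=\{x\in A:|\langle v,u\rangle|\le1/200\}$ has expected measure at most $m_\lambda/200$. So $\mu(A')\le m_\lambda/4$ with probability at least $0.98$. We have $bf<0$ on $A$ and $bf\le-(1-\tau)/200$ on $A\setminus A'$. Consequently,

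$$\int_Sbf\,d\mu\le-\frac{0.73\,m_\lambda}{200}+\frac{m_\lambda}{10^4}\le-\frac{\mu(S)}{400}.\qquad\blacksquare$$

**Remark 3.1.** The weights $R^{-j}$ make a violated layer hide all later layers. Layer $j$ varies on the length scale $1/\sigma_j$. To remove a violation in that layer, an algorithm must therefore move so far that it meets independent copies of layers $1,\dots,j-1$. The next section makes this precise.

## 4. OPTIMALITY OF ACCEPTANCE-REJECTION

Consider a deterministic algorithm that evaluates (6) at $x_1,\dots,x_T$, where $T<N$, and then names a point $x_{T+1}$.

**Lemma 4.1.** *There is a deterministic algorithm, independent of $(b,\lambda)$, whose points lie in $\mathbb R^N=\operatorname{span}(e_1,\dots,e_N)$ and for which the answers and $f(x_{T+1})$ have the same joint law.*

**Proof.** Condition on the numbers of Poisson points and on their coordinates $s$. Then $v$ and the vectors $w$ are the rows of a standard Gaussian matrix $W$. The values (6) depend on $x$ only through $|x|$ and $Wx$.

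By the Gram–Schmidt process, choose orthonormal vectors $o_1,\dots,o_{T+1}$ such that $x_t\in\operatorname{span}(o_1,\dots,o_t)$ and $o_t$ is a function of the first $t-1$ answers. By induction, given $Wo_1,\dots,Wo_{t-1}$, the restriction of $W$ to the orthogonal complement of $o_1,\dots,o_{t-1}$ is still standard Gaussian. Hence $(Wo_t)_t$ has the law of $(We_t)_t$.

The new algorithm replaces $x_t$ by $\sum_{i\le t}\langle x_t,o_i\rangle e_i$. Its answers are the same function of $(We_t)_t$ as the original answers are of $(Wo_t)_t$. $\blacksquare$

From now on, $w$ and $v$ denote their projections onto $\mathbb R^N$. The projected layers are Poisson processes of the same form, and (4) remains valid. For a point $(w,s)$ of layer $j$, put $h=\sigma_j|w|-\sigma_j^2/2+s$. Then

$$z_j(u)=h-\tfrac12\sigma_j|w|\,\Big|u-\frac{w}{|w|}\Big|^2. \tag{9}$$

Points with $h\le0$ have no effect on $Z_j$. Call a point *ordinary* if $0<h\le N^2$ and $\sigma_j/2\le|w|\le3\sigma_j/2$.

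The density of $|w|$ is at most $t^{N-1}e^{-t^2/2}$. Writing $\sigma=\sigma_j$, we see that the points with $h>0$ that are not ordinary have $\Lambda$-measure at most

$$\int_{t>0,\ |t-\sigma|>\sigma/2}t^{N-1}e^{-(t-\sigma)^2/2}dt+3(2\sigma)^Ne^{-N^2}\le e^{-N}. \tag{10}$$

Indeed, in the integral, $t^{N-1}\le(3|t-\sigma|)^N\le e^{(t-\sigma)^2/4}$, so the integral is at most $e^{-\sigma^2/16}$. For the second term, use $\log\sigma=O(\log^3N)$.

The *trimmed model* is obtained by deleting all points that are not ordinary and replacing $v$ by $0$ if $|v|>N^2$. This changes the functions on $\mathbb R^N$ with probability less than $0.01$. In the trimmed model, $D_j(u)$ contains only ordinary points, and (9) gives the following properties.

- **(P1)** $0\le Z_j\le N^2$.
- **(P2)** $Z_j$ is $2N\sigma_j$-Lipschitz on the unit sphere.
- **(P3)** $D_j(u)\cap D_j(u')=\emptyset$ if $|u-u'|>\ell_j:=4N/\sigma_j$.

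We now give the algorithm additional information. The vector $v$ is revealed at the start. An evaluation at the origin carries no information. At an evaluation with direction $u$, we *open* layers $1,2,\dots$ in turn, revealing $\Pi_j\cap D_j(u)$. We stop at the first $j\le k$ with $Z_j(u)>\eta$. If there is no such $j$, we also open layer $k+1$ and reveal $b$.

The revealed data determine the answer. Indeed, if we stop at $j$, all later terms of $Y(u)$ are at most $R^{-j-1}N^2<R^{-j}\eta$. Moreover, each opened region is determined by previously revealed data. Thus the unopened part of each layer is conditionally Poisson with its original intensity.

Let $Q_j$ be the set of evaluated directions at which $Z_1,\dots,Z_j$ are all at most $\eta$. In particular, $Q_0$ consists of all evaluated directions. Put $d_0=0$ and $d_j=2N\ell_j$ for $j\ge1$. Let $P_j$ be the largest size of a subset of $Q_j$ whose mutual distances exceed $d_j$.

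**Lemma 4.2.** *In the trimmed model, $\mathbb EP_k\le e^5\,T\,p^{1-L/k}$.*

**Proof.** Fix $1\le j\le k$. Call an evaluation *fresh* if its direction lies in $Q_{j-1}$ and no earlier direction in $Q_{j-1}$ is within distance $\ell_j$ of it. Let $E_j$ be the number of fresh evaluations, and let $F_j$ be the number of these with $Z_j>2\eta$.

Whether an evaluation is fresh is known before layer $j$ is opened there. By (P3), the region $D_j(u)$ of a fresh evaluation is entirely unopened. By (4) and (10), the conditional probability that $Z_j(u)>2\eta$ is at least $q'=1-e^{-q(1-3\eta)}$. Hence

$$\mathbb EF_j\ge q'\,\mathbb EE_j. \tag{11}$$

Take a subset $\mathcal P\subset Q_j$ realizing $P_j$. Every direction in $Q_{j-1}$ is joined to a fresh one by a chain of fewer than $N$ steps, each of length at most $\ell_j$. Since $d_j=2N\ell_j$, distinct members of $\mathcal P$ lead to distinct fresh directions. Therefore

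$$E_j\ge P_j. \tag{12}$$

Next, add to $\mathcal P$ the $F_j$ fresh directions with $Z_j>2\eta$. These are more than $\ell_j$ apart from one another. By (P2), each is more than $\eta/(2N\sigma_j)$ away from $\mathcal P$. Both distances, as well as $d_j$, exceed $d_{j-1}$, because $d_{j-1}\le8N^{-7}/\sigma_j$. The enlarged set lies in $Q_{j-1}$, so

$$P_{j-1}\ge P_j+F_j. \tag{13}$$

Combining (11)–(13) gives $\mathbb EP_{j-1}\ge(1+q')\mathbb EP_j$. Also $P_0\le T$. Finally, $\log(2-e^{-y})\ge y-y^2$ on $[0,1]$, and thus

$$k\log(1+q')\ge kq(1-3\eta)-kq^2\ge L-5-L^2/k.\qquad\blacksquare$$

**Theorem 4.1.** *Let $0<p,\varepsilon\le a_0$, let $\mu$ be $\kappa$-thin, and assume (3). Consider all problems with $f$ linear, $\int f^2d\mu\le4$, $g$ convex, $g(0)<0$, and $\mu(H_c\cap S)\ge p$. A randomized algorithm that solves (T1) on all these problems needs at least*

$$a_0\,\varepsilon^{-2}p^{-(1-L/k)}$$

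*evaluations. One that solves (T2) or (T3) needs at least $a_0\,p^{-(1-L/k)}$ evaluations.*

**Proof.** Suppose that $T$ is smaller than the stated bound. Then $T<N$. We turn the algorithm into a test between two equally likely hypotheses about (6).

For (T1), take $b=1$ and $\lambda\in\{1,1+4\varepsilon\}$. The two values of $m_\lambda$ have ratio $e^{4\varepsilon}$, so a correct estimate identifies $\lambda$ on the event of Proposition 3.1. For the other tasks, take $\lambda=1$ and $b=\pm1$. Guess that $b$ is opposite to the sign of $f(x_{T+1})$ in (T2), and opposite to the sign of the estimate in (T3).

By Proposition 3.1, each test is correct with probability at least $0.95\,(0.99-1/3)>0.61$. Fix a random seed for which this remains true, apply Lemma 4.1, and pass to the trimmed model. The test is now a function of the revealed data and is correct with probability above $0.6$. It suffices to show that the two laws of these data are within total variation distance $0.1$, since no test can then succeed with probability above $0.55$.

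For (T2) and (T3), the data do not depend on $b$ unless $Q_k\ne\emptyset$. The distance is therefore at most $\mathbb EP_k\le e^5a_0<0.1$.

For (T1), only layer $k+1$ differs, and it is opened on $\bigcup_{u\in Q_k}D_{k+1}(u)$. Every $u\in Q_k$ is within $d_k$ of some member $u_0$ of a set realizing $P_k$. By (9), every point of $D_{k+1}(u)$ satisfies

$$z_{k+1}(u_0)\ge-2N\sigma_{k+1}d_k-\sigma_{k+1}^2d_k^2>-1,$$

because $\sigma_{k+1}d_k=8N^{-7}$. By (4), the opened region has $\Lambda$-measure at most $eP_k$.

Opening a new region of $\Lambda_{k+1}$-measure $t$ contributes

$$t\,\big(4\varepsilon-\log(1+4\varepsilon)\big)\le8\varepsilon^2t$$

to the relative entropy of the first law with respect to the second. By the chain rule, this entropy is at most $8e\varepsilon^2\,\mathbb EP_k\le8e^6a_0$. Pinsker's inequality bounds the distance by $2e^3\sqrt{a_0}<0.1$. $\blacksquare$

**Corollary 4.1.** *Let $\mu$ be a nondegenerate centered Gaussian measure on an infinite-dimensional space $X$, and let $p,\varepsilon\le a_0$. For continuous linear $f$ and continuous convex $g$, the optimal worst-case cost is $\Theta(1/(p\varepsilon^2))$ for (T1), and $\Theta(1/p)$ for (T2) and (T3).*

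**Proof.** For every $n$, some continuous linear map carries $\mu$ to $\gamma_n$. Compose (6) with this map, and apply Theorem 4.1 with $k=\lceil L^2\rceil$ and $n$ large. Then $p^{-(1-L/k)}\ge1/(ep)$.

Acceptance-rejection attains the bounds. For (T3), note that conditioning a Gaussian measure on a closed convex set does not increase the variance of a linear functional [25]. A bounded number of accepted points therefore suffices. $\blacksquare$

**Corollary 4.2.** *There is an absolute constant $C$ with the following properties. Let $\mu$ be any isotropic log-concave measure on $\mathbb R^n$, and let $p,\varepsilon\le a_0$.*

1. *If $n\ge\exp\big(CL^2\log(1/(p\varepsilon))\big)$, the lower bounds of Corollary 4.1 hold for $\mu$.*
2. *If $n\ge\exp(CL^2)$, each of (T1)–(T3) needs at least $a_0p^{-1/2}$ evaluations.*

*In particular, none of the three tasks has cost polynomial in $\log(1/p)$ and $\log n$, even for fixed $\varepsilon\le a_0$.*

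**Proof.** The measure is $O(1/n)$-thin. Apply Theorem 4.1 with $k=\lceil L^2\rceil$ for the first assertion. For the second, take $k=\lceil2L\rceil$ and $\varepsilon=a_0$. For the last, take $L=\sqrt{(\log n)/C}$. $\blacksquare$

## 5. RANDOM SECTIONS

Let $\gamma$ be a centered Gaussian measure on $X$. From now on, $\mu$ is the law of $r\xi$, where $\xi$ has law $\gamma$ and $r>0$ is independent of $\xi$. If $\gamma$ is nondegenerate, then $\mu$ is a $Q$-measure.

Draw independent vectors $\xi_1,\dots,\xi_m$ from $\gamma$, and put $Ga=\sum_ia_i\xi_i$. Let $\nu$ be the rotation-invariant probability measure on $\mathbb R^m$ under which $|a|$ has the law of $r$. If $a$ has law $\nu$ and is independent of $G$, then $Ga$ has law exactly $\mu$.

The following estimate is a Gaussian counterpart of the sampling theorems in [19,20].

**Proposition 5.1.** *Let $A\subset X$ be a Borel set with $\mu(A)\ge p$. Let $0<\beta<1/2$, $\delta=\beta p$, and $m\ge64\beta^{-4}\log^2(1/\delta)$. Then $V=\nu(G^{-1}A)$ satisfies*

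$$\mathbb E\,|V-\mu(A)|\le3\beta\mu(A). \tag{14}$$

*If, given $G$, the point $a$ is drawn from $\nu$ conditioned on $G^{-1}A$ (arbitrarily when $V=0$), then the law of $Ga$ is within total variation distance $3\beta/2$ of $\mu(\cdot\mid A)$.*

**Proof.** For $t>0$, let $V_t$ be the proportion of unit vectors $u\in\mathbb R^m$ with $tGu\in A$. Its expectation is $p_t=\gamma(A/t)$.

The vectors $Gu$ and $Gu'$ have law $\gamma$ and correlation $\omega=\langle u,u'\rangle$. Gaussian hypercontractivity [26] gives

$$\Pr(tGu\in A,\ tGu'\in A)\le p_t^{2/(1+|\omega|)}.$$

Suppose that $p_t\ge\delta$, and put $y=2\log(1/\delta)\le\sqrt m$. The right side is then at most $p_t^2e^{y|\omega|}$. For independent uniform $u$ and $u'$, we have $\mathbb E\omega^2=1/m$ and $\mathbb Ee^{s\omega}\le e^{s^2/(2m)}$. Hence

$$\frac{\operatorname{Var}V_t}{p_t^2}\le\mathbb E\big[y|\omega|e^{y|\omega|}\big]\le\frac{y}{\sqrt m}\big(2e^{2y^2/m}\big)^{1/2}\le\frac{4y}{\sqrt m}\le\beta^2 .$$

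If $p_t<\delta$, then $\mathbb E|V_t-p_t|\le2\delta$. Integrating over the law of $r$ proves (14).

Now condition the independent pair $(G,a)$ on the event $Ga\in A$. Then $Ga$ has law $\mu(\cdot\mid A)$. The conditional law of $a$ given $G$ is the one in the statement, while the law of $G$ acquires the density $V/\mu(A)$. By (14), this changes the law of $G$ by at most $3\beta/2$ in total variation. $\blacksquare$

To integrate over a section, we use the following theorem [6,7]. Suppose a convex body in $\mathbb R^m$ is given by a membership test and lies between known concentric balls of radii $r_1<r_2$. Then its volume can be estimated to relative error $\beta$ with probability at least $1-\beta$, and a point within total variation distance $\beta$ of uniform can be drawn. The number of tests is polynomial in $m$, $\log(r_2/r_1)$, and $1/\beta$.

We still have to find an inner ball. The next lemma adapts the ellipsoid method [21] and the finite differences of [22] to functions that may be discontinuous. Let $B$ be the unit ball of $\mathbb R^m$, where $m\ge2$.

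**Lemma 5.1.** *Let $\psi$ be explicitly quasiconvex on $\mathbb R^m$, let $\mathcal C=B\cap\{\psi\le0\}$, and let $0<\delta,\beta<1/2$. There is a procedure that either gives up or returns a ball of radius $\delta/(2m^{3/2})$ contained in $\mathcal C$. If $\operatorname{vol}\mathcal C\ge\delta\operatorname{vol}B$, it gives up with probability at most $\beta$. The number of values of $\psi$ it uses is polynomial in $m$, $\log(1/\delta)$, and $\log(1/\beta)$.*

**Proof.** Put $\varrho=\delta/(2m)$, $B'=(1-\varrho)B$, and $\chi(a)=\max_{i,\pm}\psi(a\pm\varrho e_i)$. It suffices to find $y\in B'$ with $\chi(y)\le0$. The convex hull of the points $y\pm\varrho e_i$ then lies in $\mathcal C$ and contains the required ball.

Assume that $\operatorname{vol}\mathcal C\ge\delta\operatorname{vol}B$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $\mathcal C$ is at most $m\operatorname{vol}B$. Thus $\mathcal C$ has inradius at least $2\varrho$. Consequently, $B'\cap\{\chi\le0\}$ contains an open ball $B_*$ of radius $\varrho$.

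Starting with $B$, we maintain an ellipsoid containing $B_*$. In each round, use affine coordinates in which this ellipsoid is the unit ball. Let $t=1/(10m)$, and let $y$ maximize $\chi$ among the points $\pm te_i$. If $y\notin B'$, separation from $B'$ gives a unit vector $u$ with $\langle u,x\rangle\le t$ on $B_*$. If $y\in B'$ and $\chi(y)\le0$, we stop.

In the remaining case, $\chi(y)>0$. Let $\Gamma$ be the gauge of the convex set $D=\{\chi\le\chi(y)\}$. Since $D$ contains all the points $\pm te_i$, the function $\Gamma$ is $(1/t)$-Lipschitz for the $\ell_1$ norm. By explicit quasiconvexity, $\chi$ exceeds $\chi(y)$ beyond $y$ on a ray from $B_*$ through $y$. Hence $\Gamma(y)=1$.

Put $s=t/(4m)$, take $0<h\le s$, and draw $y'$ uniformly from $y+[-s,s]^m$. The values $\Gamma(y')$ and $\Gamma(y'+he_i)$ lie in $[1/2,3/2]$. Compute them to within $h^2$ by bisection along rays, and let $\hat\zeta$ be the resulting vector of forward difference quotients.

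Each coordinate of a subgradient $\zeta$ of $\Gamma$ at $y'$ lies between the exact backward and forward quotients. On averaging over that coordinate of $y'$, their difference telescopes, and its mean is at most $h/(st)$. Therefore

$$\mathbb E|\hat\zeta-\zeta|\le m\Big(\frac{h}{st}+2h\Big)\le402\,m^4h .$$

Except with probability $402m^4h$, we have $|\hat\zeta-\zeta|\le1$. Now $\langle\zeta,x\rangle\le\Gamma(x)\le1$ on $B_*$. Also, $\langle\zeta,y'\rangle=\Gamma(y')\ge3/4$ and $|y'|\le5t/4$, so $|\zeta|\ge6m$. Thus $\langle\hat\zeta,x\rangle\le2$ on $B_*$ and $|\hat\zeta|\ge5m$. We give up if the last inequality fails.

In either case we have a unit vector $u$ with $\langle u,x\rangle\le1/(2m)$ on $B_*$. The part of the unit ball in this half-space lies in an explicit ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/m)}$ [21, Section 3.3]. Since $B_*$ is retained, we must stop within $J=O(m^2\log(1/\varrho))$ rounds. Take $h=\beta/(402m^4J)$, and give up after $J$ rounds. $\blacksquare$

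## 6. A POLYNOMIAL ALGORITHM

Assume that $r$ is regular. Given $p$ and $0<\varepsilon<1$, put

$$\beta=\frac{\varepsilon^2}{100},\qquad \delta=\beta p,\qquad \alpha=\alpha(\delta),\qquad m=\Big\lceil\max\{2\alpha,\ 64\beta^{-4}\log^2(1/\delta)\}\Big\rceil .$$

If $r$ were constant, $\nu$ would live on a sphere, where the convexity of the section could not be used. Regularity allows us to replace the sphere by solid balls.

**Lemma 6.1.** *There are radii $s_0,\dots,s_J$, with $J=\lceil2m\alpha/\beta\rceil$, and weights $w_i\ge0$ with $\sum w_i\le2$, such that the measure $\tilde\nu=\sum_iw_i\operatorname{Unif}(s_iB)$ satisfies, for every Borel set $E$,*

$$|\tilde\nu-\nu|(E)\le\beta\nu(E)+2\delta,\qquad \tilde\nu(E)\le\nu(E)+\delta. \tag{15}$$

**Proof.** On the annulus $r_-\le|a|\le r_+$, the density of $\nu$ is $h(|a|)$, where

$$h(t)=\frac{\rho(t)}{m\,t^{m-1}\operatorname{vol}B}.$$

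Since $m\ge2\alpha$, the slope of $\log h(e^t)$ lies in $[-2m,0]$.

Take a geometric progression $r_-=s_0<\dots<s_J=r_+$. Give $\tilde\nu$ the density $h(s_0)$ on $s_0B$, the density $h(s_i)$ on $s_iB\setminus s_{i-1}B$, and density zero elsewhere. This density is nonincreasing in $|a|$, so $\tilde\nu$ has the required form. On the annulus, it lies between $e^{-\beta}h$ and $h$.

Outside the annulus, $\nu$ has mass at most $\delta$, and $\tilde\nu$ has mass $r_-\rho(r_-)/m$. The latter is also at most $\delta$, because

$$\delta\ge\int_{r_-}^{2r_-}\rho(t)\,dt\ge r_-\rho(r_-)\int_1^2t^{-\alpha}dt\ge\frac{r_-\rho(r_-)}{2\alpha}.\qquad\blacksquare$$

Let $\beta'=\beta/(J+1)$. The algorithm is as follows.

**STEP 1.** Draw $\xi_1,\dots,\xi_m$ from $\gamma$. Put $\psi(a)=\max\{f(Ga)-c,\ g(Ga)\}$ and $\mathcal C_i=s_iB\cap\{\psi\le0\}$.

**STEP 2.** Apply Lemma 5.1 to each $\mathcal C_i/s_i$, with parameters $\delta$ and $\beta'$. Retain the indices for which a ball is found.

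**STEP 3.** For each retained index, compute an estimate $\hat u_i$ of $u_i=\operatorname{vol}\mathcal C_i/\operatorname{vol}(s_iB)$, with relative error and failure probability $\beta'$. Put $\hat V=\sum w_i\hat u_i$.

**STEP 4.** Choose a retained index $i$ with probability $w_i\hat u_i/\hat V$. Draw $a$ within total variation distance $\beta'$ of uniform on $\mathcal C_i$. Return $\hat V$ and $\hat x=Ga$. If $\hat V=0$, return $\hat x=0$.

**Theorem 6.1.** *Let $\mu$ be the law of $r\xi$, where $\xi$ is a centered Gaussian vector in $X$ and $r$ is independent of $\xi$ and regular with modulus $\alpha(\cdot)$. Let $f$ and $g$ be Borel and explicitly quasiconvex, and suppose that $\mu(H_c\cap S)\ge p$. Then:*

1. *with probability at least $1-\varepsilon$, $\hat V$ estimates $\mu(H_c\cap S)$ to relative error $\varepsilon$;*
2. *the law of $\hat x$ is within total variation distance $\varepsilon$ of $\mu_c$;*
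3. *the number of evaluations is bounded by a universal polynomial in $\alpha(\varepsilon^2p/100)$, $\log(1/p)$, and $1/\varepsilon$.*

**Proof.** The function $\psi$ is explicitly quasiconvex. The third assertion follows from Lemma 5.1, the theorem quoted before it, and the values of $m$ and $J$.

Put $A=H_c\cap S$, $E=G^{-1}A=\{\psi\le0\}$, and $V=\nu(E)$. By (14),

$$|V-\mu(A)|\le\tfrac12\varepsilon\mu(A) \tag{16}$$

except with probability $6\beta/\varepsilon$. Except with a further probability $2\beta$, every index with $u_i\ge\delta$ is retained, and every estimate in Step 3 is accurate. Assume that these events occur.

Let $\hat\nu=\sum w_i\hat u_i\operatorname{Unif}(\mathcal C_i)$, where the sum is over the retained indices. The discarded indices contribute at most $2\delta$ to $\tilde\nu(E)$. By (15), the total mass of $|\hat\nu-\mathbf 1_E\nu|$ is at most

$$(\beta V+2\delta)+2\delta+\beta(V+\delta)\le8\beta\mu(A).$$

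Since $\hat\nu$ has mass $\hat V$, this estimate and (16) prove the first assertion.

They also show that $\hat\nu/\hat V$ is within total variation distance $16\beta$ of $\nu(\cdot\mid E)$. Adding the exceptional probabilities, the sampling error of Step 4, and the error in Proposition 5.1, we obtain a total of at most

$$\frac{6\beta}{\varepsilon}+2\beta+16\beta+\beta+\frac{3\beta}{2}<\varepsilon.\qquad\blacksquare$$

**Theorem 6.2.** *Let $\mu$, $f$, and $g$ be as in Theorem 6.1, and suppose that $\alpha(\delta)$ is bounded by a polynomial in $\log(1/\delta)$. If $\mu(H_{c_0}\cap S)\ge p_0$, the first $k$ steps of (2), including all sample points, can be simulated to total variation distance $\varepsilon$. The number of evaluations is polynomial in $k$, $K$, $\log(1/p_0)$, and $1/\varepsilon$. The polynomial depends only on the law of $r$.*

**Proof.** Put $t=\varepsilon/(2kK)$. A real random variable $U$ with distribution function $F$ satisfies $\Pr(F(U)<t)\le t$. Since $c_{j+1}\ge\min_if(x_i)$, the exact iteration satisfies

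$$\mu(H_{c_{j+1}}\cap S)\ge t\,\mu(H_{c_j}\cap S)$$

except with conditional probability $Kt$. Thus all its level sets in the first $k$ steps have measure at least $p=p_0t^k$, except with probability $\varepsilon/2$.

Generate each sample point by an independent run of the algorithm, with this $p$ and with accuracy $t$. Couple the simulated and exact iterations point by point. While they agree and the level set has measure at least $p$, each new point differs with probability at most $t$. There are $kK$ points, so the total probability of a difference is at most $\varepsilon$. Finally, $\log(1/p)=\log(1/p_0)+k\log(1/t)$. $\blacksquare$

## 7. EXAMPLES

In these examples, $\gamma$ is a nondegenerate centered Gaussian measure on an infinite-dimensional space.

**EXAMPLE 1.** Let $r$ be uniform on $(0,1)$. Take $r_-=\delta/2$, $r_+=1$, and $\alpha(\delta)=\log(2/\delta)$. Then Theorems 6.1 and 6.2 give a polynomial, dimension-free implementation of (2) for convex problems.

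**EXAMPLE 2.** The Student measure with $d$ degrees of freedom corresponds to $r=(d/\chi_d^2)^{1/2}$. The density of $r$ is proportional to $t^{-d-1}e^{-d/(2t^2)}$. With constants depending on $d$, take $r_-$ of order $(\log(1/\delta))^{-1/2}$ and $r_+$ of order $\delta^{-1/d}$. Since

$$\frac{t\rho'(t)}{\rho(t)}=\frac{d}{t^2}-d-1,$$

we obtain $\alpha(\delta)=O_d(\log(1/\delta))$. At a fixed small relative error, Student probabilities of convex level sets therefore cost a power of $\log(1/p)$ evaluations. Gaussian probabilities cost order $1/p$ in the worst case.

**EXAMPLE 3.** Let $\log r$ be normal with mean zero and standard deviation $\vartheta\in(0,1]$. Then $\alpha(\delta)=O(\vartheta^{-2}\log(1/\delta))$. Thus any fixed amount of randomness of this kind in the scale removes the exponential cost.

The dependence on $\vartheta$ cannot be made polynomial in $\log(1/\vartheta)$. After normalization, the projection of $\mu$ onto $n$ Gaussian coordinates is $O(\vartheta^2+1/n)$-thin. Theorem 4.1 therefore gives the lower bound $a_0p^{-1/2}$ for (T2) when $\vartheta\le\exp(-C\log^2(1/p))$.

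This example also gives information about $\gamma$ itself. Suppose that $g$ is continuous and convex, $0\in S$, and $\gamma(S)\ge p$. For $0<t\le1$, take $\vartheta=t/\sqrt{2\log(2/(\varepsilon p))}$. Then $\mu(S)\ge p/2$ and

$$\gamma(e^{-t}S)-\varepsilon p\le\mu(S)\le\gamma(e^{t}S)+\varepsilon p .$$

Hence the Gaussian measure of $S$ can be estimated *up to a dilation by $e^{\pm t}$* at a cost polynomial in $\log(1/p)$, $1/\varepsilon$, and $1/t$.

## 8. CONCLUSIONS

The convergence theory of the integral method treats all $Q$-measures alike, but their costs differ exponentially. With a Gaussian measure in infinite dimensions, convexity, a known strictly feasible point, and exact function values together improve on acceptance-rejection by at most a constant factor in the worst case. With a Student measure, or with the other random scales of Section 7, the Monte Carlo iteration can be simulated at polynomial cost for explicitly quasiconvex problems, including those with discontinuous penalties.

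The results have limits. The lower bounds concern integration and sampling, not the search for a good feasible point. They do not cover algorithms that receive subgradients, and they require a dimension superpolynomial in $1/p$. The polynomial in Theorem 6.1 has not been optimized, and no practical efficiency is claimed. We do not know whether subgradients make the Gaussian problem polynomial in $\log(1/p)$.
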